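\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algpseudocode}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\val}{\operatorname{val}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Err}{\mathcal{E}}
\newcommand{\Kc}{K_{\mathrm{col}}}
\newcommand{\Kr}{K_{\mathrm{row}}}

\title{Nearly-Linear Time Private Minimax Selection\\ with Optimal Sample Complexity for Large Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Choosing among $n$ candidates so as to do well on $m$ data-dependent tests is a zero-sum game. Private hypothesis selection and synthetic data generation both have this form. We determine how many records an $(\eps,\delta)$-differentially private algorithm needs to come within $\sigma$ of the value of such a game, when each record is an arbitrary bounded loss matrix. For publishing a mixed strategy, the answer is
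\[
\Theta\left(\frac{\ln n\,\ln m}{\sigma^2\eps}\cdot\min\left\{\frac1\sigma,\ \sqrt{\frac{\ln(1/\delta)}{\ln\min\{n,m\}}}\right\}\right).
\]
For publishing one random action that is good in expectation against each test, the answer is the same with $\ln(1/\delta)$ capped at $\ln n$. The lower bounds assume that $\eps\le1$, that $\sigma$ is below a constant, that $\delta\le\eps^2$, and that $n$, $m$ and $1/\delta$ exceed a fixed power of $\ln(nm)/\sigma$. They include pure privacy, where the cost of one action has three regimes, the middle one being $\ln^{3/2}n\,\ln^{1/2}m/(\sigma^2\eps)$. One algorithm attains all the bounds in time nearly linear in $n+m$. As an application, we obtain pure private hypothesis selection with expected error $3\,\OPT+\sigma$ in nearly-linear time from $O(\ln^2(n/\sigma)/(\sigma^2\eps))$ samples.
\end{abstract}

\tableofcontents

\section{Introduction}

Selection is one of the basic tasks of private data analysis. If each of $n$ candidates has a loss that is an average over the dataset, the exponential mechanism~\cite{MT07} finds a candidate within $\sigma$ of the best from $O(\ln n/(\sigma\eps))$ records. Often, however, a candidate faces many tests, and we do not know which one matters. A random candidate can then do much better than any fixed one, and the right benchmark is the value of a zero-sum game.

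Our starting point is the private hypothesis selection algorithm of Aliakbarpour, Shi, Stevens and Wang~\cite{ASSW25}. It works with an $n\times n$ table of semi-distances, each of low sensitivity. Only the row of the best hypothesis matters, and that row is unknown. The algorithm reads a nearly-linear number of entries and maintains a hidden distribution over the columns. In the end it publishes a single draw from that distribution. At constant confidence it uses $O(\ln^3n/(\sigma^2\eps))$ samples. Its authors attribute the overhead to privatizing every intermediate step, and they ask whether it can be removed.

The output has only $\log n$ bits, so one might expect a better analysis to bring any such procedure down to the cost of one exponential mechanism. This suggests a question about tables in general: \emph{How much data is needed to play a zero-sum game privately, and how much is saved by publishing one action instead of a whole strategy?}

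We answer both parts up to constant factors, for all games that are large compared with $1/\sigma$ and not exponentially lopsided. Under pure privacy, one action costs at least the \emph{product} of the two players' selection costs, $(\ln n/\sigma)(\ln m/\sigma)/\eps$. It costs more when candidates greatly outnumber tests.

\paragraph{Applications:} In hypothesis selection, the columns are hypotheses and the rows are Scheff\'e comparisons. In synthetic data generation, the columns are possible records and the rows are queries. In selection subject to quotas, the data determine the quality of each column, and the rows are public constraints to be met in expectation.

\subsection{Problem setup}

A \emph{record} is a matrix in $[-1,1]^{m\times n}$. A dataset $D=(M_1,\dots,M_s)$ defines the loss table $A_D=\frac1s\sum_rM_r$. An algorithm can read one entry of one record in unit time, and real arithmetic has unit cost. For distributions $R$ on rows and $Q$ on columns, $A(R,Q)$ denotes the expected entry of a table $A$. The \emph{value} of $A$ is $\val(A)=\min_Q\max_iA(i,Q)$.

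\begin{definition}[Private minimax selection]
Consider an $(\eps,\delta)$-differentially private algorithm on datasets of size $s$.
\begin{enumerate}
\item It is a \emph{strategy mechanism} with error $\sigma$ if it outputs a distribution $Q$ on $[n]$ with
\[\E\big[\max_iA_D(i,Q)\big]\le\val(A_D)+\sigma\quad\text{for every }D.\]\item It is an \emph{action mechanism} with error $\sigma$ if it outputs $J\in[n]$ with
\[\max_i\E\big[A_D(i,J)\big]\le\val(A_D)+\sigma\quad\text{for every }D.\]
\end{enumerate}
Expectations are over the coins of the algorithm. The \emph{sample complexity} of either task is the least $s$ for which such a mechanism exists.
\end{definition}

Drawing one column from the output of a strategy mechanism gives an action mechanism.

\subsection{Our results}

Put $\ln(1/0)=\infty$, and define
\begin{equation}\label{eq:S}
S(\ell)=\frac{\ln n\,\ln m}{\sigma^2}\cdot\min\left\{\frac1\sigma,\ \sqrt{\frac{\ell}{\ln\min\{n,m\}}}\right\},
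\qquad \Lambda=\frac{\ln(nm)}{\sigma}.
\end{equation}

\begin{theorem}\label{thm:main}
There are absolute constants $\sigma_0,C_0>0$ for which the following holds. Suppose that $n,m\ge2$ and
\begin{equation}\label{eq:range}
0<\sigma\le\sigma_0,\qquad 0<\eps\le1,\qquad \min\{n,m\}\ge\Lambda^{C_0},\qquad 0\le\delta\le\min\{\eps^2,\Lambda^{-C_0}\}.
\end{equation}
Then the sample complexity is
\begin{enumerate}
\item $\Theta\big(S(\ln(1/\delta))/\eps\big)$ for strategy mechanisms;
\item $\Theta\big(S(\min\{\ln(1/\delta),\ln n\})/\eps\big)$ for action mechanisms.
\end{enumerate}
The lower bounds hold regardless of running time. Algorithm~\ref{alg} attains both bounds in time $\tilde O((n+m)/\sigma^5)$.
\end{theorem}

Table~\ref{tbl} spells out the case $\delta=0$. Within the range~\eqref{eq:range}, we highlight three consequences.

\emph{\textbf{i)} Hiding the strategy helps only when $\delta$ is very small.} If $\delta\ge1/n$, one action costs as much as a whole strategy. The same is true under pure privacy when $\ln m\le\sigma^2\ln n$.

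\emph{\textbf{ii)} Short outputs can be expensive.} In an $n\times n$ game, one action needs $\Theta(\ln^2n/(\sigma^2\eps))$ records under pure privacy. The usual packing argument does not reach this bound, since a packing of $n$ outputs has at most $n$ members.

\emph{\textbf{iii)} Public constraints are expensive.} If $m\le n^c$ for a small absolute constant $c$, the action lower bound holds for tables $A_0(i,j)+c_D(j)$ with $A_0$ public. Without $A_0$, this would be ordinary selection.

\begin{table}[t]
\caption{Sample complexity under pure differential privacy, in the range~\eqref{eq:range}. The first row competes with the best fixed column. The others compete with the value.}
\label{tbl}
\centering
\begin{tabular}{llll}
\toprule
\textbf{Result}&\textbf{Output}&\textbf{Shape of the game}&\textbf{Sample complexity}\\
\midrule
\cite{MT07}&fixed column&any&$O(\ln n/(\sigma\eps))$\\
This work&action&$\ln n\le\ln m$&$\Theta(\ln n\,\ln m/(\sigma^2\eps))$\\
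This work&action&$\sigma^2\ln n\le\ln m\le\ln n$&$\Theta(\ln^{3/2}n\,\ln^{1/2}m/(\sigma^2\eps))$\\
This work&action&$\ln m\le\sigma^2\ln n$&$\Theta(\ln n\,\ln m/(\sigma^3\eps))$\\
This work&strategy&any&$\Theta(\ln n\,\ln m/(\sigma^3\eps))$\\
\bottomrule
\end{tabular}
\end{table}

In hypothesis selection we are given distributions $H_1,\dots,H_n$ and samples from an unknown $P$, and $\OPT=\min_j\TV(P,H_j)$. We use the access model of~\cite{DL01,ASSW25}. It provides membership queries for Scheff\'e sets and the masses of these sets under the hypotheses.

\begin{corollary}\label{cor:hs}
For $n\ge2$ and $\sigma,\eps\in(0,1]$, there is an $\eps$-differentially private algorithm that outputs $J\in[n]$ with $\E\,\TV(P,H_J)\le3\,\OPT+\sigma$. It uses $O(\ln^2(n/\sigma)/(\sigma^2\eps))$ samples and $\tilde O(n/\sigma^4)$ time.
\end{corollary}

The theorem of~\cite{ASSW25} gives this guarantee in expectation when its failure probability is set to $\Theta(\sigma)$. It then uses $O(\ln^3(n/\sigma)/(\sigma^4\eps))$ samples and $\tilde O(n/(\sigma^7\eps))$ time. That theorem also bounds the failure probability, which Corollary~\ref{cor:hs} does not.

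\paragraph{Open directions:} Our lower bounds concern general tables, and they do not settle the two open questions of~\cite{ASSW25} about hypothesis selection. They show that, in the range~\eqref{eq:range}, no general-purpose game solver improves the sample bound of Corollary~\ref{cor:hs}. An improvement has to use more, such as the existence of one good column. We also leave open the complexity outside that range, and the complexity when records come from a small universe.

\subsection{Related work}

Private hypothesis selection was introduced in~\cite{BKSW19}. Factor $3$ with optimal sample complexity is possible in quadratic time~\cite{AAK21}. The nearly-linear time algorithm of~\cite{ASSW25} builds on the non-private algorithm of~\cite{ABS24}. Recent non-private algorithms attain the optimal factors in nearly-linear time and with high probability, using samples from the hypotheses~\cite{Zou26,AACSSZ26,KST26}.

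Games and linear programs were solved privately by multiplicative weights in~\cite{HRU13,HRRU14}. Our two guarantees are one-sided versions of the strong and weak gaps in private saddle-point optimization~\cite{BGM23}. The closest algorithmic work is by Gonz\'alez, Guzm\'an and Paquette~\cite{GGP24}. They release only sampled vertices of two simplices and obtain rates polylogarithmic in the dimension under approximate privacy. Our algorithm applies the same idea to the method of Grigoriadis and Khachiyan~\cite{GK95}. We run the two players at different speeds, which separates the dependence on $n$ from the dependence on $m$. Our main contribution is the matching lower bounds.

The closest lower bounds concern the release of $m$ linear queries over a universe of size $n$. For moderate $\delta$, that problem has sample complexity $\Theta(\ln m\sqrt{\ln n\ln(1/\delta)}/(\sigma^2\eps))$~\cite{HR10,BUV14,LT25}. Under pure privacy, packing gives $\Omega(\ln n\ln m/(\sigma^2\eps))$~\cite{Har11}. Thus the strategy lower bound for $m\ge n$ and $\delta\ge1/n$ is essentially known. To our knowledge, the action bounds and the tight strategy bounds in the other regimes are new.

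Our first hard game follows the grouped constructions of~\cite{BUV14,Har11}. Our third is related to the top-$k$ selection bound of~\cite{SU17}. We use the fingerprinting identity of~\cite{DSSUV15} and the group privacy argument of~\cite{SU16}. The cost of producing one private sample has also been studied for total variation distance~\cite{RSSS21}.

\section{Preliminaries}

\subsection{Notation and basic concepts}

For $w\in[-1,1]^k$, let $\nu_w$ be the product distribution on $\{\pm1\}^k$ with mean $w$. We call $Z$ \emph{subgaussian} if $\E e^{\lambda Z}\le e^{\lambda^2/2}$ for all real $\lambda$. Consider $k$ independent centered variables, each confined to an interval of length $2$. By Hoeffding's lemma, their sum divided by $\sqrt k$ is subgaussian. We use the following standard facts~\cite{Ver18}.

\begin{fact}\label{fact:conc}
Let $x>0$.
\begin{enumerate}
\item A subgaussian $Z$ has $\E e^{Z^2/4}\le\sqrt2$. Hence independent subgaussian $Z_1,\dots,Z_k$ satisfy $\sum_aZ_a^2\le2k+4x$ with probability at least $1-e^{-x}$.
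\item (Bernstein.) If $Y_1,\dots,Y_k$ are independent and centered, and $\E e^{|Y_a|/\theta}\le2$, then $|\sum_aY_a|=O(\theta(\sqrt{kx}+x))$ with probability at least $1-2e^{-x}$.
\end{enumerate}
\end{fact}

\begin{fact}[Exponential weights~\cite{CL06}]\label{fact:hedge}
With $k$ experts, $K$ loss vectors in $[-1,1]^k$ and step size $\sqrt{2\ln k/K}$, the average regret of exponential weights is at most $\sqrt{2\ln k/K}$.
\end{fact}

\subsection{Background: differential privacy}

An algorithm $\mathcal M$ is \emph{$(\eps,\delta)$-differentially private} if $\Pr[\mathcal M(D)\in F]\le e^\eps\Pr[\mathcal M(D')\in F]+\delta$ for every event $F$ and all $D,D'$ that differ in one record. The case $\delta=0$ is \emph{pure} privacy.

\begin{fact}[\cite{DR14,BBG18}]\label{fact:dp}
Differential privacy has the following properties.
\begin{enumerate}
\item For datasets that differ in $k$ records, the parameters $(\eps,\delta)$ become $(k\eps,ke^{k\eps}\delta)$.
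\item If the log-likelihood ratio of two distributions is bounded in absolute value by $\eps\le1$, its mean is at most $2\eps^2$.
\item If, for all neighbors $D,D'$, the log-likelihood ratio of $\mathcal M(D)$ to $\mathcal M(D')$ is at most $\eps$ with probability at least $1-\delta$ under $D$, then $\mathcal M$ is $(\eps,\delta)$-private.
\item Running a $(1,\delta)$-private algorithm on a uniformly random subset containing a fraction $q$ of the records is $(2q,q\delta)$-private.
\end{enumerate}
\end{fact}

\section{Private Minimax Selection Algorithm}

\subsection{Overview of our algorithm}

Each player runs exponential weights against sampled moves of the other. The sampled moves are the only information released. A sampled column has privacy cost proportional to $\ln n/\sigma$, and a sampled row has cost proportional to $\ln m/\sigma$.

The column player needs to see about $\ln n/\sigma^2$ rows, and the row player needs about $\ln m/\sigma^2$ columns. We release only that many of each. The player who updates less often sees one sample from the opponent's average play since its last update.

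To release a single action, we mix in a little uniform noise. This standard device turns approximate privacy with $\delta\approx\sigma/n$ into pure privacy. It is the source of the cap on $\ln(1/\delta)$.

\subsection{Algorithm}

Set $\ell=\ln(1/\delta)$ in strategy mode and $\ell=\min\{\ln(1/\delta),\ln(16n/\sigma)\}$ in action mode. Let $s_0=\lceil C\,S(\ell)\rceil$ for a large absolute constant $C$. Let $\Kc$ and $\Kr$ be the least powers of two that are at least $32\ln n/\sigma^2$ and $32\ln m/\sigma^2$, respectively. Put $K=\max\{\Kc,\Kr\}$. Divide the times $1,\dots,K$ into $\Kc$ equal intervals, the \emph{column blocks}. Separately divide them into $\Kr$ equal intervals, the \emph{row blocks}.

\begin{algorithm}[h]
\caption{Private minimax selection}\label{alg}
\begin{algorithmic}[1]
\State Choose $s_0$ records without replacement; let $A$ be their average, evaluated on demand
\State $\mathcal I,\mathcal J\gets$ empty lists
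\For{$\tau=1,\dots,K$}
\State $Q_\tau(j)\propto\exp\big(-\sqrt{2\ln n/\Kc}\,\sum_{i\in\mathcal I}A(i,j)\big)$
\State $R_\tau(i)\propto\exp\big(\sqrt{2\ln m/\Kr}\,\sum_{j\in\mathcal J}A(i,j)\big)$
\State If a column block ends at $\tau$, pick a uniform $\tau'$ in it and append $i\sim R_{\tau'}$ to $\mathcal I$
\State If a row block ends at $\tau$, pick a uniform $\tau'$ in it and append $j\sim Q_{\tau'}$ to $\mathcal J$
\EndFor
\State $\hat Q\gets$ the empirical distribution of $\mathcal J$
\State In strategy mode, \Return $\hat Q$
\State In action mode, \Return $J\sim(1-\sigma/8)\hat Q+(\sigma/8)\,\mathrm{Unif}([n])$
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:upper}
Let $n,m\ge2$, $\sigma,\eps\in(0,1]$, $\delta\in[0,1/3]$ and $s\ge2s_0/\eps$. In either mode, Algorithm~\ref{alg} is $(\eps,\delta)$-differentially private, has error $\sigma$, and runs in time $\tilde O((n+m)s_0/\sigma^2)$.
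\end{theorem}

We prove privacy in Section~\ref{sec:priv}, correctness in Section~\ref{sec:corr}, and the time bound in Section~\ref{sec:time}. Under~\eqref{eq:range} we have $\ln(16n/\sigma)=O(\ln n)$, so the upper bounds of Theorem~\ref{thm:main} follow. Sections~\ref{sec:tools} and~\ref{sec:lower} prove the lower bounds.

\section{Proof of Privacy of Algorithm~\ref{alg}}\label{sec:priv}

By Fact~\ref{fact:dp}(4), it suffices to prove $(1,\delta)$-privacy with respect to the $s_0$ chosen records. Fix the earlier draws. Replacing one record changes each exponent in $R_\tau$ by at most $2\sqrt{2\Kr\ln m}/s_0$. Each of the $\Kc$ row draws therefore has a log-likelihood ratio of absolute value at most
\[
\eps_1=4\sqrt{2\Kr\ln m}/s_0=O\big(\ln m/(\sigma s_0)\big).
\]
Suppose that the minimum in $S(\ell)$ equals $1/\sigma$. The sum of these ratios is then at most $\Kc\eps_1=O(1/C)$, which is at most $1/4$.

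Otherwise $x:=\eps_1\sqrt{2\Kc(\ell+\ln2)}=O(1/C)$, so $x\le1/8$. By Fact~\ref{fact:dp}(2) and the Azuma--Hoeffding inequality, the sum is at most $2\Kc\eps_1^2+x\le x^2+x\le1/4$, except with probability $e^{-\ell}/2$.

The column draws obey the same bounds with $n$ and $m$ exchanged. By Fact~\ref{fact:dp}(3), the pair $(\mathcal I,\mathcal J)$ is $(1/2,e^{-\ell})$-private, and so is the output.

If $e^{-\ell}=\delta$, we are done. Otherwise we are in action mode with $e^{-\ell}=\sigma/(16n)$, and every action has probability at least $2e^{-\ell}$. The probabilities of an action on neighboring inputs then have ratio at most $e^{1/2}+1/2<e$. \qed

\section{Proof of Correctness of Algorithm~\ref{alg}}\label{sec:corr}

\subsection{The output is nearly optimal}

Let $Q^{(b)}$ be the common value of $Q_\tau$ on the $b$th column block, and let $i_b$ be the row drawn at its end. Define $R^{(b)}$ and $j_b$ in the same way for row blocks. Fact~\ref{fact:hedge} gives
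\begin{align*}
\frac1{\Kc}\sum_bA(i_b,Q^{(b)})&\le\min_j\frac1{\Kc}\sum_bA(i_b,j)+\frac\sigma4\le\val(A)+\frac\sigma4,\\
\max_iA(i,\hat Q)&\le\frac1{\Kr}\sum_bA(R^{(b)},j_b)+\frac\sigma4 .
\end{align*}
Given the earlier draws, the mean of $A(i_b,Q^{(b)})$ is the average of $A(R_\tau,Q_\tau)$ over its block. The same holds for $A(R^{(b)},j_b)$. So the averages of these two quantities have the same expectation, and $\E\max_iA(i,\hat Q)\le\E\val(A)+\sigma/2$.

For large $C$, Hoeffding's inequality for sampling without replacement gives
\[
\E\max_{i,j}|A(i,j)-A_D(i,j)|\le\sqrt{2\ln(2nm)/s_0}\le\sigma/8 .
\]
Passing from $A$ to $A_D$ therefore adds at most $\sigma/4$. The uniform noise in action mode adds at most another $\sigma/4$. \qed

\subsection{Hypothesis selection}

\begin{proof}[Proof of Corollary~\ref{cor:hs}]
Let $F_{ij}$ be the Scheff\'e set of $H_i$ and $H_j$, or its complement, chosen so that $H_j(F_{ij})-H_i(F_{ij})=\TV(H_i,H_j)$. Map a sample $x$ to the record $M_x(i,j)=H_j(F_{ij})-\mathbf1[x\in F_{ij}]$, and let $A_P=\E_{x\sim P}M_x$. If $H_{i^*}$ is a best hypothesis, then $\val(A_P)\le\max_iA_P(i,i^*)\le\OPT$. Moreover, for every $j$,
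\[
\TV(P,H_j)\le\OPT+\TV(H_{i^*},H_j)\le2\,\OPT+A_P(i^*,j).
\]
Run action mode with error $\sigma/2$. Its sample size is $O(\ln^2(n/\sigma)/(\sigma^2\eps))$, and it ensures $\E\max_{i,j}|A_D(i,j)-A_P(i,j)|\le\sigma/4$. Hence $\E A_P(i^*,J)\le\OPT+\sigma$. The time bound follows from Theorem~\ref{thm:upper}.
\end{proof}

\section{Proof of Time Complexity of Algorithm~\ref{alg}}\label{sec:time}

We maintain the sums in the exponents. Appending a row requires $n$ entries of $A$, and appending a column requires $m$. Each entry takes $O(s_0)$ time. We choose the random times $\tau'$ in advance and make each draw, using prefix sums, while its distribution is current. The total time is $\tilde O((n\Kc+m\Kr)s_0)$. This completes the proof of Theorem~\ref{thm:upper}. \qed

\section{Tools for the Lower Bounds}\label{sec:tools}

From now on we assume~\eqref{eq:range}, and we set
\[
\rho=100\sigma,\qquad d=\left\lfloor\frac{\ln m}{8\rho^2}\right\rfloor,\qquad T=\left\lfloor\frac{\ln n}8\right\rfloor .
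\]
We first fix a small absolute constant $\kappa\le1/4$. We then take $\sigma_0$ small enough that $\rho<\kappa$, and finally take $C_0$ large. In particular, $d\le\Lambda^2$, $T\le\Lambda$, and $d,T\ge(C_0/16)\ln\Lambda$.

We write $\Err(\eta)$ for a random error term whose \emph{largest} absolute value, over all rows and columns concerned, has expectation $O(\eta)$. Constants in error bounds are absolute and do not depend on $\kappa$.

\subsection{Tracing}

Every hard game uses the following random input. There are $B$ groups of $g$ \emph{users}. Group $a$ has a hidden vector $p_a$, drawn independently and uniformly from $[-1,1]^N$. Given $p$, the users hold independent vectors $x_{a,u}\sim\nu_{bp_a}$, where $b\in(0,1]$. They define a table
\begin{equation}\label{eq:form}
G=G_0+\frac\mu{Bg}\sum_{a,u}G_{a,u},\qquad 0<\mu\le1 .
\end{equation}
The entries of $G_0$ lie in $[-2,2]$ and those of $G_{a,u}$ lie in $[-1,1]$. These tables may use public randomness independent of $(p,x)$. Apart from that, $G_0$ is fixed and $G_{a,u}$ depends only on $x_{a,u}$.

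We realize $G/3$ as a dataset of size $s$. Give the users disjoint intervals $I_{a,u}\subseteq[0,s]$ of length $\mu s/(Bg)$, and let
\[
M_r=\tfrac13\Big(G_0+\sum_{a,u}\big|I_{a,u}\cap[r-1,r]\big|\,G_{a,u}\Big),\qquad r\in[s].
\]
These are valid records with average $G/3$, and each user affects at most $\mu s/(Bg)+2$ of them. A mechanism with error $\sigma$ has error $0.03\rho$ on $G$. We pad smaller tables to size $m\times n$ by repeating rows and columns.

All our games have $BN=dT$ and $b^2N\in\{d,T\}$. We always choose
\begin{equation}\label{eq:Lg}
L=\frac{\kappa^4}{2500}\min\{\ln(1/\delta),\,b^2N\},\qquad g=\left\lfloor\frac{\sqrt{N/L}}{25\,b}\right\rfloor .
\end{equation}
The number inside the floor is at least $2(\kappa b)^{-2}$. So $g\ge(\kappa b)^{-2}$ and $g\ge\sqrt{N/L}/(50b)$. For large $C_0$ we also have $L\ge2$ and $e^{2L}\ge4BN$.

\begin{lemma}\label{lem:trace}
Run an $(\eps,\delta)$-private algorithm on this dataset. Suppose that its output and the public randomness determine $\hat a\in[B]$ and $\hat y\in[-1,1]^N$ with $\E\ip{\hat y}{p_{\hat a}}\ge N/10$. Then
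\[
s>\frac{BgL}{\mu\eps}\ge\frac{B\sqrt{NL}}{50\,b\,\mu\,\eps}.
\]
\end{lemma}

\begin{proof}
Suppose that $s\le BgL/(\mu\eps)$. Then one user affects at most $2L/\eps$ records. We have $\delta/\eps\le\sqrt\delta\le e^{-6L}$. By Fact~\ref{fact:dp}(1), the pair $(\hat a,\hat y)$ is $(2L,e^{-2L})$-private with respect to users.

Fix $a$ and a coordinate $t$. The function $F(w)=\E[\mathbf1[\hat a=a]\,\hat y_t\mid p_{a,t}=w]$ is a polynomial. Differentiating the likelihood of the $g$ bits $x_{a,u,t}$ gives
\[
F'(w)=\frac b{1-b^2w^2}\,\E\Big[\mathbf1[\hat a=a]\,\hat y_t\sum_u(x_{a,u,t}-bw)\,\Big|\,p_{a,t}=w\Big].
\]
Integration by parts gives $\int_{-1}^1(1-w^2)F'(w)\,dw=2\int_{-1}^1wF(w)\,dw$. Summing over $a$ and $t$, we obtain
\[
2\,\E\ip{\hat y}{p_{\hat a}}=b\sum_{a,u}\E Z_{a,u},\qquad
Z_{a,u}=\mathbf1[\hat a=a]\sum_t\hat y_t\,\frac{1-p_{a,t}^2}{1-b^2p_{a,t}^2}\,(x_{a,u,t}-bp_{a,t}).
\]
The fraction lies in $[0,1]$, so $|Z_{a,u}|\le2N$.

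Put $h=\sqrt{8NL}$. Suppose that the algorithm received an independent copy of $x_{a,u}$, given $p$, in place of the original. Its output would then be independent of $x_{a,u}$ given $p$, and Hoeffding's inequality would bound the probability of $Z_{a,u}>h$ by $e^{-4L}$. By privacy, the true probability is at most $e^{2L}e^{-4L}+e^{-2L}=2e^{-2L}$. At most $g$ of the variables $Z_{a,u}$ are nonzero, so
\[
\sum_{a,u}\E Z_{a,u}\le gh+Bg\cdot2N\cdot2e^{-2L}\le g(h+1).
\]
Thus $\E\ip{\hat y}{p_{\hat a}}\le2bg\sqrt{NL}\le2N/25$, a contradiction.
\end{proof}

\subsection{Simulating a weak bias on a short list}

\begin{lemma}\label{lem:sim}
Let $\Psi$ be a list of $W$ independent uniform points of $\{\pm1\}^k$. Fix $w\in[-1,1]^k$ with $\|w\|_2^2\le\frac14\ln W$, and a finite family $\mathcal F$ of functions $\{\pm1\}^k\to[-1,1]$. With probability at least $1-2(|\mathcal F|+1)e^{-W^{1/8}/2}$, some distribution on $\Psi$ gives every $f\in\mathcal F$ its mean under $\nu_w$, up to an error of $4W^{-1/16}$.
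\end{lemma}

\begin{proof}
The density $h$ of $\nu_w$ with respect to the uniform distribution has $\E h^2=\prod_a(1+w_a^2)\le W^{1/4}$. Put $h'=h\,\mathbf1[h\le W^{3/8}]$, so that $\E(h-h')\le W^{-1/8}$. Give each $\psi\in\Psi$ the weight $h'(\psi)/W$. By Hoeffding's inequality, with the stated probability, the weighted sum of each $f\in\mathcal F\cup\{1\}$ is within $2W^{-1/16}$ of its mean under $\nu_w$. Normalizing the weights adds at most the same error. If all weights vanish on this event, then $4W^{-1/16}\ge2$ and any distribution will do.
\end{proof}

We say that the resulting distribution \emph{simulates} $\nu_w$ on $\Psi$ for $\mathcal F$. If the event in the lemma fails, we use an arbitrary distribution. Our lists have length at least $\Lambda^{C_0/2}$. We use at most $e^{\Lambda^2}$ vectors $w$ and at most $e^{\Lambda^2}$ functions, all independent of the list in question. By a union bound, the simulation errors are $\Err(\Lambda^{-3})$.

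Throughout, $\Phi$ is a public list of $\lceil\sqrt m\rceil$ independent uniform points of $\{\pm1\}^d$. Since $\rho^2d\le\frac18\ln m$, Lemma~\ref{lem:sim} applies on $\Phi$ to $\nu_{\rho w}$ for any $w\in[-1,1]^d$.

\subsection{Bounded entries that act like inner products}

We would like to use normalized inner products as entries, but they are not uniformly bounded. We use their sines instead. The next two lemmas control the resulting errors. Define
\[
\alpha=\sqrt d\,\tan(1/\sqrt d)\cos^d(1/\sqrt d).
\]
The inequalities $\sin u\le u\le\tan u$ and $\cos u\ge1-u^2/2$ on $[0,1]$ show that $\alpha\in[1/2,1]$.

\begin{lemma}\label{lem:sine}
Let $v\in\{\pm1\}^d$, $w\in[-1,1]^d$ and $0\le\lambda\le1/4$. Then
\[
\E_{\phi\sim\nu_{\lambda w}}\sin\frac{\ip\phi v}{\sqrt d}=\alpha\lambda\frac{\ip wv}{\sqrt d}+O\Big(\lambda^2\Big(1+\frac{\ip wv^2}d\Big)\Big).
\]
\end{lemma}

\begin{proof}
Put $u=1/\sqrt d$ and $e_a=\lambda w_av_a\tan u$. The expectation is the imaginary part of $\cos^d(u)\prod_a(1+\mathrm ie_a)$. Since $\sum_ae_a^2=O(\lambda^2)$, the product equals $\exp(\mathrm i\sum_ae_a)(1+O(\lambda^2))$. Now apply $|\sin x-x|\le x^2$ with $x=\sum_ae_a$.
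\end{proof}

\begin{lemma}\label{lem:reward}
Consider $k$ groups of $g$ users in dimension $T$, with $b=\min\{1,\sqrt{k/T}\}$ and $g\ge(\kappa b)^{-2}$. Put $\xi=b\sqrt{T/k}\le1$. For a fixed $v\in\{\pm1\}^{k\times T}$, let
\[
\Gamma(v)=\frac1{kg}\sum_{a,u}\sin\frac{\kappa\ip{v_a}{x_{a,u}}}{\sqrt T}.
\]
For every $r\ge1$, with probability at least $1-4e^{-rT}$ over $(p,x)$,
\[
\Big|\Gamma(v)-\frac{\kappa b\ip vp}{k\sqrt T}\Big|=O(r\kappa^2\xi).
\]
Consequently, the maximum of $e^{O(T)}$ such errors has expectation $O(\kappa^2\xi)$.
\end{lemma}

\begin{proof}
Write $Z_{a,u}=\ip{v_a}{x_{a,u}}/\sqrt T=bU_a+W_{a,u}$, where $U_a=\ip{v_a}{p_a}/\sqrt T$. The $U_a$ are independent and subgaussian. Given $p$, so are the $W_{a,u}$. The difference to be bounded is
\[
\frac\kappa{kg}\sum_{a,u}W_{a,u}+\frac1k\sum_aY_a,\qquad Y_a=\frac1g\sum_u\big(\sin(\kappa Z_{a,u})-\kappa Z_{a,u}\big).
\]
Note that $T/(kg)\le\kappa^2\xi^2$. Except with probability $2e^{-rT}$, the first term has absolute value at most $\kappa\sqrt{2rT/(kg)}\le\kappa^2\xi\sqrt{2r}$. For the second term we use $|Y_a|\le\frac{\kappa^2}g\sum_uZ_{a,u}^2$.

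Suppose that $T\le k$. The $Y_a$ are independent and symmetric. Each $x_{a,u}$ is marginally uniform, so $Z_{a,u}$ is subgaussian. By convexity, $\E e^{|Y_a|/(4\kappa^2)}\le\sqrt2$. Fact~\ref{fact:conc}(2) bounds the second term by $O(\kappa^2(\sqrt{rT/k}+rT/k))=O(r\kappa^2\xi)$, except with probability $2e^{-rT}$.

Suppose that $T>k$, so that $b^2=k/T$ and $\xi=1$. Apply Fact~\ref{fact:conc}(1) to the $U_a$ and to the $W_{a,u}$. Except with probability $2e^{-rT}$,
\[
\frac1{kg}\sum_{a,u}Z_{a,u}^2\le2b^2\,\frac{2k+4rT}k+2\,\frac{2kg+4rT}{kg}=O(r).
\]
The last claim follows by taking a union bound and integrating over $r$.
\end{proof}

\section{Proof of the Lower Bounds}\label{sec:lower}

In each game the hidden vectors form a matrix $p\in[-1,1]^{d\times T}$. We write $p_a$ for its rows and $p^t$ for its columns, and similarly for other matrices of this shape. The games fit within size $m\times n$ because $2^T\le n^{1/8}$ and $d,T\le\min\{n,m\}^{1/8}$.

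\subsection{One action when tests are plentiful}\label{sec:g1}

The first game asks for a synthetic user. Each row checks only one coordinate, and only on average over the groups. Together, the rows force the action to correlate with the whole vector of one group.

Take $B=d$, $N=T$ and $b=\mu=1$. The columns are the pairs $(a,y)\in[d]\times\{\pm1\}^T$, and the rows are the pairs $(t,\phi)\in[T]\times\Phi$. Define
\[
G\big((t,\phi),(a,y)\big)=\frac1{dg}\sum_{a',u}\phi_{a'}x_{a',u,t}-\phi_ay_t .
\]
Playing $(a,x_{a,u})$ for a uniformly random user shows that $\val(G)\le0$.

Let the row distribution $R$ choose $t$ uniformly and then simulate $\nu_{\rho p^t}$ on $\Phi$ for the $d$ coordinate functions. Then
\[
G\big(R,(a,y)\big)=\frac\rho{dgT}\sum_{a',u}\ip{p_{a'}}{x_{a',u}}-\frac\rho T\ip y{p_a}+\Err(\Lambda^{-3}).
\]
The first term has mean $\rho/3$. The distribution $R$ does not depend on the coins of the mechanism, so the guarantee of an action mechanism applies to it. The output $(\hat a,\hat y)$ therefore satisfies
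\[
\E\ip{\hat y}{p_{\hat a}}/T\ge1/3-0.03-O(\rho)\ge1/10 .
\]
Put $\ell=\min\{\ln(1/\delta),\ln n\}$. Here $L=\Theta(\ell)$, and Lemma~\ref{lem:trace} gives
\begin{equation}\label{eq:lb1}
s=\Omega\Big(\frac{d\sqrt{T\ell}}\eps\Big)=\Omega\Big(\frac{\ln n\,\ln m}{\sigma^2\eps}\sqrt{\frac\ell{\ln n}}\Big).
\end{equation}

\subsection{One action when candidates are plentiful}\label{sec:g2}

For a stronger bound we must force the same correlation while the users fill only a small fraction $\mu$ of the dataset. We add a component $v$ to each column and let the data determine only a reward for $v$. To collect the reward, the player must bias $v$ slightly toward all $d$ hidden vectors. Public rows detect this bias and take the reward back. The player can cancel the penalty only by making the other component $(a,y)$ correlate with $p_a$, and that component can be traced.

\paragraph{The game:} Take
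\[
B=d,\qquad N=T,\qquad b=\min\{1,\sqrt{d/T}\},\qquad\xi=b\sqrt{T/d},\qquad\mu=\frac{\alpha\rho}{\kappa\xi}.
\]
If $\mu>1$, then $\xi<\rho/\kappa<1$, and so $T<\rho^2d/\kappa^2\le\ln m/(8\kappa^2)$. In that case $\ln\min\{n,m\}=\Theta(\ln n)$, and~\eqref{eq:lb1} is already the required bound. So assume $\mu\le1$.

Let $V$ be a public list of $\lceil\sqrt n\rceil$ independent uniform matrices in $\{\pm1\}^{d\times T}$, independent of $\Phi$. The columns are the triples $(v,a,y)\in V\times[d]\times\{\pm1\}^T$. The rows are the pairs $(t,\phi)\in[T]\times\Phi$. With $\Gamma$ as in Lemma~\ref{lem:reward} for $k=d$, define
\[
G\big((t,\phi),(v,a,y)\big)=\sin\frac{\ip\phi{v^t}}{\sqrt d}-\phi_ay_t-\mu\,\Gamma(v).
\]
This has the form~\eqref{eq:form}, and its only private term does not depend on the row. Put $z(v)=\ip vp/(T\sqrt d)$, so that $|z(v)|\le\sqrt d\le\Lambda$. Since $\ln|V|=O(T)$, Lemma~\ref{lem:reward} and the choice of $\mu$ give
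\begin{equation}\label{eq:reward}
\mu\,\Gamma(v)=\alpha\rho\,z(v)+\Err(\kappa\rho)\qquad(v\in V).
\end{equation}

\paragraph{The value is negative:} We have $\|p/\sqrt d\|_2^2\le T\le\frac14\ln|V|$. So we may draw $v$ by simulating $\nu_{p/\sqrt d}$ on $V$. We do so for the function $z/\sqrt d$ and for the sine terms of all rows. By Lemma~\ref{lem:sine}, for every row,
\[
\E_v\sin\frac{\ip\phi{v^t}}{\sqrt d}=\frac{\alpha\ip\phi{p^t}}d+O\Big(\frac1d\Big(1+\frac{\ip\phi{p^t}^2}d\Big)\Big)+\Err(\Lambda^{-3}).
\]
Given $\Phi$, each $\ip\phi{p^t}/\sqrt d$ is subgaussian. By Fact~\ref{fact:conc}(1) and a union bound over the rows, the middle term is $\Err(\ln m/d)=\Err(\rho^2)$.

Next draw $a$ uniformly and $y\sim\nu_{\alpha p_a}$. Then $\E_{a,y}[\phi_ay_t]=\alpha\ip\phi{p^t}/d$, which cancels the main term in every row. Finally, $\E_vz(v)=\|p\|_2^2/(dT)+\Err(\Lambda^{-2})$ and $\E\|p\|_2^2=dT/3$. With~\eqref{eq:reward} and $\rho<\kappa$, this gives
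\begin{equation}\label{eq:value}
\E\val(G)\le-\alpha\rho/3+O(\kappa\rho).
\end{equation}

\paragraph{A good action can be traced:} Let $R$ choose $t$ uniformly and then simulate $\nu_{\rho p^t}$ on $\Phi$. We do so for the coordinate functions and for the sine terms of all $v\in V$. By Lemma~\ref{lem:sine}, for every $v\in V$,
\[
\E_R\sin\frac{\ip\phi{v^t}}{\sqrt d}=\alpha\rho\,z(v)+O\Big(\rho^2\Big(1+\frac1T\sum_t\frac{\ip{p^t}{v^t}^2}d\Big)\Big)+\Err(\Lambda^{-3}).
\]
For fixed $v$, the $T$ variables $\ip{p^t}{v^t}/\sqrt d$ are independent and subgaussian. Since $\ln|V|=O(T)$, Fact~\ref{fact:conc}(1) shows that the middle term is $\Err(\rho^2)$. The main term cancels the reward in~\eqref{eq:reward}. Hence, for all columns at once,
\[
G\big(R,(v,a,y)\big)=-\frac\rho T\ip y{p_a}+\Err(\kappa\rho).
\]
Apply the guarantee of an action mechanism to $R$, and use~\eqref{eq:value} with $\alpha\ge1/2$. For small $\kappa$ we obtain
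\[
\E\ip{\hat y}{p_{\hat a}}/T\ge1/6-0.03-O(\kappa)\ge1/10 .
\]
Here $b\mu=(\alpha\rho/\kappa)\sqrt{d/T}$. Also $L=\Theta(\min\{\ell,d\})$, with $\ell$ as in Section~\ref{sec:g1}. Lemma~\ref{lem:trace} gives
\begin{equation}\label{eq:lb2}
s=\Omega\Big(\frac{T\sqrt{dL}}{\rho\eps}\Big)=\Omega\Big(\frac{\ln n\,\ln m}{\sigma^2\eps}\min\Big\{\frac1\sigma,\sqrt{\frac\ell{\ln m}}\Big\}\Big).
\end{equation}
Use~\eqref{eq:lb1} when $n\le m$ and~\eqref{eq:lb2} when $m<n$. This proves the action lower bound of Theorem~\ref{thm:main}. If $m\le n^{\kappa^2/2}$, then $\mu\le1$ and this game alone suffices. That is consequence \emph{iii)} of the introduction.

\subsection{A whole strategy}

A strategy can be made to reveal the entire matrix $p$. The last two games therefore have a single group of users, each holding a matrix $x_u\sim\nu_{bp}$ in $\{\pm1\}^{d\times T}$. Take
\[
B=1,\qquad N=dT,\qquad b=1/\sqrt T,\qquad\mu=\rho/\kappa<1 .
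\]
For $a\in[d]$ and $y\in\{\pm1\}^T$, put $\Gamma(a,y)=\frac1g\sum_u\sin(\kappa\ip y{(x_u)_a}/\sqrt T)$. Apply Lemma~\ref{lem:reward} with $k=1$ to each row of $p$. There are $d2^T=e^{O(T)}$ pairs $(a,y)$, so
\begin{equation}\label{eq:reward2}
\mu\,\Gamma(a,y)=\frac\rho T\ip y{p_a}+\Err(\kappa\rho).
\end{equation}
Here $L=\Theta(\min\{\ln(1/\delta),d\})$. Suppose that the output determines $\hat y\in[-1,1]^{d\times T}$ with $\E\ip{\hat y}p\ge dT/10$. Lemma~\ref{lem:trace} then gives
\begin{equation}\label{eq:lb3}
s=\Omega\Big(\frac{T\sqrt{dL}}{\rho\eps}\Big)=\Omega\Big(\frac{\ln n\,\ln m}{\sigma^2\eps}\min\Big\{\frac1\sigma,\sqrt{\frac{\ln(1/\delta)}{\ln m}}\Big\}\Big).
\end{equation}

\paragraph{The case $m\le n$:} The columns are the pairs $(a,y)$ and the rows are the members of $\Phi$. Define
\[
G\big(\phi,(a,y)\big)=\phi_a-\frac1d\sum_{a'}\phi_{a'}-\mu\,\Gamma(a,y).
\]
Choosing $a$ uniformly and $y=\operatorname{sign}(p_a)$ shows that $\E\val(G)\le-\rho/2+O(\kappa\rho)$.

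Given the output $Q$, let $\pi$ be its marginal on $a$. Let $\hat y_a$ be the conditional mean of $y$ given $a$, or zero if $\pi_a=0$. Put $\Delta=\sum_a|\pi_a-1/d|$. Simulate $\nu_{\rho w}$ on $\Phi$ for the coordinate functions, simultaneously for all $w\in\{\pm1\}^d$. Taking $w_a=\operatorname{sign}(\pi_a-1/d)$, with ties broken arbitrarily, gives
\[
\max_\phi G(\phi,Q)\ge\rho\Delta-\frac\rho T\sum_a\pi_a\ip{\hat y_a}{p_a}+\Err(\kappa\rho)\ge-\frac\rho{dT}\ip{\hat y}p+\Err(\kappa\rho).
\]
The second inequality uses $|\ip{\hat y_a}{p_a}|\le T$. A strategy mechanism therefore has
\[
\E\ip{\hat y}p/(dT)\ge1/2-0.03-O(\kappa)\ge1/10,
\]
and~\eqref{eq:lb3} is the required bound.

\paragraph{The case $n<m$:} Exchange $n$ and $m$ in the definitions of $d$, $T$ and $\Phi$. Condition~\eqref{eq:range} is symmetric, so Section~\ref{sec:tools} and~\eqref{eq:reward2} still apply. Now the rows are the pairs $(a,y)$ and the columns are the pairs $(t,\phi)$. Define
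\[
G\big((a,y),(t,\phi)\big)=\mu\,\Gamma(a,y)-\phi_ay_t .
\]
For a strategy $Q$, put $w_{a,t}=(T/\rho)\sum_\phi Q(t,\phi)\,\phi_a$. By~\eqref{eq:reward2},
\[
\max_{a,y}G\big((a,y),Q\big)=\frac\rho T\max_a\|p_a-w_a\|_1+\Err(\kappa\rho).
\]
One strategy chooses $t$ uniformly and simulates $\nu_{\rho p^t}$ on $\Phi$ for the coordinate functions. It shows that $\E\val(G)\le O(\kappa\rho)$. The output of a strategy mechanism therefore satisfies $\E\|p-w\|_1/(dT)\le0.03+O(\kappa)$.

Let $\hat y$ be $w$ with its entries clipped to $[-1,1]$. Then $\ip{\hat y}p\ge\|p\|_2^2-\|p-w\|_1$, so
\[
\E\ip{\hat y}p/(dT)\ge1/3-0.03-O(\kappa)\ge1/10 .
\]
We obtain~\eqref{eq:lb3} with $n$ and $m$ exchanged. This completes the proof of Theorem~\ref{thm:main}. \qed

\begin{thebibliography}{AACSSZ26}
\small
\bibitem[AACSSZ26]{AACSSZ26} A.~Aamand, M.~Aliakbarpour, J.~Y.~Chen, S.~Silwal, R.~Stevens, and L.-Y.~Zou. A good way to find good hypotheses. arXiv:2612.03066, 2026.
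\bibitem[AAK21]{AAK21} I.~Aden-Ali, H.~Ashtiani, and G.~Kamath. On the sample complexity of privately learning unbounded high-dimensional Gaussians. \emph{ALT}, 2021.
\bibitem[ABS24]{ABS24} M.~Aliakbarpour, M.~Bun, and A.~Smith. Optimal hypothesis selection in (almost) linear time. \emph{NeurIPS}, 2024.
\bibitem[ASSW25]{ASSW25} M.~Aliakbarpour, Z.~Shi, R.~Stevens, and V.~X.~Wang. Nearly-linear time private hypothesis selection with the optimal approximation factor. arXiv:2506.01162, 2025.
\bibitem[BBG18]{BBG18} B.~Balle, G.~Barthe, and M.~Gaboardi. Privacy amplification by subsampling: tight analyses via couplings and divergences. \emph{NeurIPS}, 2018.
\bibitem[BGM23]{BGM23} R.~Bassily, C.~Guzm\'an, and M.~Menart. Differentially private algorithms for the stochastic saddle point problem with optimal rates for the strong gap. \emph{COLT}, 2023.
\bibitem[BKSW19]{BKSW19} M.~Bun, G.~Kamath, T.~Steinke, and Z.~S.~Wu. Private hypothesis selection. \emph{NeurIPS}, 2019.
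\bibitem[BUV14]{BUV14} M.~Bun, J.~Ullman, and S.~Vadhan. Fingerprinting codes and the price of approximate differential privacy. \emph{STOC}, 2014.
\bibitem[CL06]{CL06} N.~Cesa-Bianchi and G.~Lugosi. \emph{Prediction, Learning, and Games}. Cambridge University Press, 2006.
\bibitem[DL01]{DL01} L.~Devroye and G.~Lugosi. \emph{Combinatorial Methods in Density Estimation}. Springer, 2001.
\bibitem[DR14]{DR14} C.~Dwork and A.~Roth. \emph{The Algorithmic Foundations of Differential Privacy}. Now Publishers, 2014.
\bibitem[DSSUV15]{DSSUV15} C.~Dwork, A.~Smith, T.~Steinke, J.~Ullman, and S.~Vadhan. Robust traceability from trace amounts. \emph{FOCS}, 2015.
\bibitem[GGP24]{GGP24} T.~Gonz\'alez, C.~Guzm\'an, and C.~Paquette. Mirror descent algorithms with nearly dimension-independent rates for differentially-private stochastic saddle-point problems. \emph{COLT}, 2024.
\bibitem[GK95]{GK95} M.~Grigoriadis and L.~Khachiyan. A sublinear-time randomized approximation algorithm for matrix games. \emph{Operations Research Letters}, 1995.
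\bibitem[Har11]{Har11} M.~Hardt. \emph{A Study of Privacy and Fairness in Sensitive Data Analysis}. PhD thesis, Princeton University, 2011.
\bibitem[HR10]{HR10} M.~Hardt and G.~Rothblum. A multiplicative weights mechanism for privacy-preserving data analysis. \emph{FOCS}, 2010.
\bibitem[HRRU14]{HRRU14} J.~Hsu, A.~Roth, T.~Roughgarden, and J.~Ullman. Privately solving linear programs. \emph{ICALP}, 2014.
\bibitem[HRU13]{HRU13} J.~Hsu, A.~Roth, and J.~Ullman. Differential privacy for the analyst via private equilibrium computation. \emph{STOC}, 2013.
\bibitem[KST26]{KST26} S.~Kale, A.~Shaeiri, and K.~Talwar. Statistically optimal and near linear time hypothesis selection. arXiv:2611.30003, 2026.
\bibitem[LT25]{LT25} X.~Lyu and K.~Talwar. Fingerprinting codes meet geometry: improved lower bounds for private query release and adaptive data analysis. \emph{STOC}, 2025.
\bibitem[MT07]{MT07} F.~McSherry and K.~Talwar. Mechanism design via differential privacy. \emph{FOCS}, 2007.
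\bibitem[RSSS21]{RSSS21} S.~Raskhodnikova, S.~Sivakumar, A.~Smith, and M.~Swanberg. Differentially private sampling from distributions. \emph{NeurIPS}, 2021.
\bibitem[SU16]{SU16} T.~Steinke and J.~Ullman. Between pure and approximate differential privacy. \emph{Journal of Privacy and Confidentiality}, 2016.
\bibitem[SU17]{SU17} T.~Steinke and J.~Ullman. Tight lower bounds for differentially private selection. \emph{FOCS}, 2017.
\bibitem[Ver18]{Ver18} R.~Vershynin. \emph{High-Dimensional Probability}. Cambridge University Press, 2018.
\bibitem[Zou26]{Zou26} L.-Y.~Zou. Hypothesis selection via weighted medians. arXiv:2610.20375, 2026.
\end{thebibliography}

\end{document}
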